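\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{\textbf{Characterizing the Efficiency of Equivariant Bregman Transforms for a Normal Mean}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logarithmic density power divergence (LDPD) is obtained by taking logarithms of the three integrals in the density power divergence. Ray, Pal, Kar and Basu showed that no other Bregman divergence survives this operation. We determine how much can be gained by a much wider search, in which the objective may be any smooth function of $m$ cross terms $\int U_j(f)g$ and of finitely many integrals involving the model density $f$ alone. Our benchmark is the estimation of a normal mean, under mild regularity conditions and with a scale equivariant influence function. Let $n$ be the largest odd integer not exceeding $m$. For $\gamma^2\geq 32n$, the least excess variance compatible with gross-error sensitivity $\gamma$ lies between $\frac1{30}(n/(19\gamma^2))^{2n}$ and $(32n/\gamma^2)^{2n}$. Thus two cross terms cannot improve on the order $\gamma^{-4}$ of the LDPD, three or four give $\gamma^{-12}$, and so on. The upper bound comes from affine invariant divergences, valid for all bounded densities, which are assembled from the logarithms of the segments of a Bregman divergence. Hampel's optimal bound is approached as $m\to\infty$, but coming within a constant factor of it takes at least of order $\gamma^2$ cross terms.
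\end{abstract}

\section{Introduction}\label{sec1}

A divergence between probability densities supplies an estimator in every parametric model at once. In robust inference it is judged by how little efficiency this estimator gives up in return for its stability against outliers. This note is about the limits that the algebraic form of a divergence places on that exchange.

The standard examples are the density power divergence (DPD) of \cite{BHHJ} and the logarithmic density power divergence (LDPD) of \cite{JHHB}; the behaviour of the latter under heavy contamination was studied in \cite{FE}. In both, the data density $g$ meets the model density $f$ only in the \textit{cross term} $\int f^\alpha g$. This term can be estimated by a sample average, so both are non-kernel divergences in the sense of \cite{JB}. The DPD is the Bregman divergence of a power function, and the LDPD results from taking the logarithm of each of its segments. Ray, Pal, Kar and Basu \cite{R21} proved that, up to affine terms, powers are the only convex functions for which this operation gives a divergence. They interpreted this as a limit on the search for useful relatives of the LDPD.

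Other ways of recombining the segments have also been examined. The functions that may replace the logarithm are characterized in \cite{R23}, and further families appear in \cite{KMB}, \cite{Ko1}, \cite{Ko2}. The work closest to ours is that of Kanamori and Fujisawa \cite{KF}. They allow a general smooth function of one cross term and one integral of $f$, and show that affine invariance leads to the H\"older scores. All these families have a single cross term, and for a given $\alpha$ their regular members have the same influence function for a normal mean. When its supremum $\gamma$ is large, the best of them have excess variance of order $\gamma^{-4}$. In contrast, Hampel's bound over all estimators \cite{HRRS}, attained by Huber's estimator \cite{Hu}, is exponentially small in $\gamma^2$. A different trade-off, between variance and breakdown point, has recently been optimized over a class of divergences in \cite{RBGB}.

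Here we allow any finite number $m$ of cross terms and any smooth way of combining them, and ask how much of this gap can be closed. For regular divergences with a scale equivariant influence function, we show that the best excess variance for a normal mean has order
$$\gamma^{-4},\ \gamma^{-4},\ \gamma^{-12},\ \gamma^{-12},\ \gamma^{-20},\ \ldots\qquad\text{for } m=1,2,3,4,5,\ldots .$$
So the LDPD can be surpassed, but with a fixed number of cross terms the loss remains polynomial. The parity effect arises because a divergence must also be non-negative at densities outside the model.

\section{Transformed Bregman Divergences}\label{sec2}

\subsection{Usual and Logarithmic Bregman Divergences}
All integrals are with respect to Lebesgue measure on $\mathbb R$, and $\mathcal L$ is the set of bounded probability densities. A divergence on a class of densities is a function $D$ with values in $[0,\infty]$ such that $D(g,f)=0$ if and only if $g=f$ a.e. A differentiable convex function $B$ on $[0,\infty)$ gives
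\begin{align}\label{breg}
D_B(g,f)=\int\big[B(g)-B(f)-B'(f)(g-f)\big].
\end{align}
The integrand is non-negative for all $f,g\geq0$, whether or not they are densities. The choice $B(t)=t^{1+\alpha}/\alpha$, $\alpha>0$, gives the DPD, whose logarithmic version is
\begin{align}\label{ldpd}
\tilde D_\alpha(g,f)=\log\int f^{1+\alpha}-\Big(1+\frac1\alpha\Big)\log\int f^\alpha g+\frac1\alpha\log\int g^{1+\alpha}.
\end{align}
By H\"older's inequality, $\tilde D_\alpha$ is a divergence on $\mathcal L$. It is \textit{affine invariant}: it is unchanged when both densities undergo the same change of location and scale. It is also \textit{projective}: its formula is unchanged when $g$ or $f$ is multiplied by a positive constant. Projectivity is the source of its small bias under heavy contamination \cite{FE}.

\subsection{Divergences with Several Cross Terms}
Call $U:(0,\infty)\to\mathbb R$ \textit{moderate} if it is $C^2$ and $U(t)$, $tU'(t)$, $t^2U''(t)$ are $O(|\log t|^K)$ as $t\downarrow0$, for some $K$. Positive powers and the logarithm are moderate. Let $\mathcal L_0\subset\mathcal L$ consist of the densities whose ratio to some normal density lies between two positive constants. A divergence on a class containing $\mathcal L_0$ \textit{has $m$ cross terms} if $D(g,f)=S(g,f)-S(g,g)$, where
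\begin{align}\label{form}
S(g,f)=T\Big(\int U_1(f)g,\ldots,\int U_m(f)g;\ \int V_1(f)f,\ldots,\int V_q(f)f\Big).
\end{align}
Here the $U_j$ and $V_i$ are moderate, $q$ is any finite number, and $T$ need not use all of its arguments. The logarithmic transforms of \cite{R21} have this shape with $m=q=1$ and $U_1=B'$.

Let $f_\theta$, $\theta=(\mu,\sigma)$, be the $N(\mu,\sigma^2)$ density, and let $Z$ be standard normal with density $\varphi$. We call $D$ \textit{regular} if, for each $\theta_0$, the function $T$ is $C^2$ near the point corresponding to $g=f=f_{\theta_0}$, and $\theta\mapsto D(f_{\theta_0},f_\theta)$ has a positive definite Hessian at $\theta_0$.

We now compute the influence function for $\mu$. By translation invariance we may take $\theta_0=(0,\sigma)$. In $S(g,f_\theta)$, replace $g$ by the mixture of $f_{\theta_0}$ and a point mass at $x$, with weights $1-\epsilon$ and $\epsilon$. Moderateness permits differentiation under the integrals, so the result is $C^2$ in $(\epsilon,\theta)$ near $(0,\theta_0)$. The implicit function theorem gives a local minimizer $\theta_\epsilon$, and the influence function is its derivative at $\epsilon=0$. (Local minimizers are the appropriate objects even for the LDPD; see \cite{KMB}.) Let $T_1,\ldots,T_m$ be the first $m$ partial derivatives of $T$ at $g=f=f_{\theta_0}$, and put
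\begin{align}\label{tangent}
U_\sigma=-\sum_{j=1}^mT_jU_j,\qquad W_\sigma(t)=tU_\sigma'(t),\qquad \beta_\sigma=E\big[Z^2W_\sigma(\varphi(Z)/\sigma)\big].
\end{align}
At $\epsilon=0$ the cross terms are even in $\mu$, and the other arguments of $T$ are free of $\mu$. Hence their first $\mu$-derivatives vanish at $\mu=0$, and the Hessian is diagonal. The chain rule and an integration by parts give, at $(0,\theta_0)$,
$$\partial_\epsilon\partial_\mu S=-xW_\sigma(f_{\theta_0}(x))/\sigma^2,\qquad \partial_\mu^2S=\beta_\sigma/\sigma^2 .$$
So $\beta_\sigma>0$. Whether $\sigma$ is known or estimated, the influence function for $\mu$ is $\sigma\psi_\sigma(x/\sigma)$, where
\begin{align}\label{IF}
\psi_\sigma(z)=zW_\sigma(\varphi(z)/\sigma)/\beta_\sigma .
\end{align}

We call $D$ \textit{equivariant} if $\psi_\sigma=\psi$ does not depend on $\sigma$, as must be the case if the estimator commutes with changes of the unit of measurement. Some such condition is needed, since at one fixed scale the weight $W_\sigma(t)=tB''(t)$ of a usual Bregman divergence can be chosen freely. Noting that $E[Z\psi(Z)]=1$, we define the gross-error sensitivity and the excess variance by
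$$\gamma(D)=\sup_z|\psi(z)|,\qquad \Delta(D)=E\psi(Z)^2-1=E(\psi(Z)-Z)^2 .$$
The asymptotic efficiency, in the usual sense of \cite{HRRS}, is $1/(1+\Delta(D))$. Our object of study is
$$\Delta_m(\gamma)=\inf\big\{\Delta(D): D\text{ is regular and equivariant, has }m\text{ cross terms, and }\gamma(D)\leq\gamma\big\}.$$

There are two natural points of comparison. If the only cross term is $\int f^\alpha g$, then (\ref{IF}) gives $\psi(z)=(1+\alpha)^{3/2}ze^{-\alpha z^2/2}$ whatever $T$ is. In that case, as $\alpha\to0$,
$$\gamma(D)=\frac{(1+\alpha)^{3/2}}{\sqrt{e\alpha}},\qquad \Delta(D)=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}}-1\sim\frac{3}{2e^2}\,\gamma(D)^{-4}.$$
At the other extreme, for $\gamma>\sqrt{\pi/2}$ let $\Delta_H(\gamma)$ be the minimum of $E\psi(Z)^2-1$ over all $\psi$ with $E[Z\psi(Z)]=1$ and $|\psi|\leq\gamma$. By Hampel's theorem \cite[Section 2.4]{HRRS}, it is attained by Huber's function
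\begin{align}\label{huber}
\psi^{(h)}(z)=\frac{\max(-h,\min(z,h))}{P(|Z|<h)},\qquad\text{where }\ \frac{h}{P(|Z|<h)}=\gamma .
\end{align}
The last ratio is continuous and strictly increasing in $h$. Normal tail estimates give $\log\Delta_H(\gamma)\sim-\gamma^2/2$ as $\gamma\to\infty$.

\subsection{Conditions for $\psi$ Coming from a Divergence}
The first proposition restricts the weight $\psi(z)/z$. The estimator only uses the function $v$ below on $[0,\infty)$, but the sign condition applies to its continuation to the whole line.

\begin{proposition}\label{necessary}
Let $D$ be regular and equivariant with $m$ cross terms. Then $\psi(z)=zv(z^2/2)$, where $v:\mathbb R\to\mathbb R$ solves a homogeneous linear differential equation with real constant coefficients and order at most $m$, and $v\geq0$ on all of $\mathbb R$. If $\psi$ is bounded, the equation can be chosen so that its characteristic roots have non-positive real parts.
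\end{proposition}

\begin{proof}
We first show that $W_\sigma\geq0$ on $(0,\infty)$, including at values that $f_{(0,\sigma)}$ does not take. Fix $t,t'>0$. For small $\delta>0$, let $g_\delta$ equal $t$ on $(0,\delta)$, $t'$ on $(-\delta,0)$, and $\kappa_\delta f_{(0,\sigma)}$ elsewhere, where $\kappa_\delta\to1$ makes it a density. Put $h_\delta(x)=g_\delta(-x)$. Both densities lie in $\mathcal L_0$, they give the same values to the last $q$ arguments of $T$, and
$$\int U_j(h_\delta)g_\delta-\int U_j(g_\delta)g_\delta=-\delta(t-t')\big(U_j(t)-U_j(t')\big).$$
As $\delta\to0$, all arguments of $T$ tend to their values at $g=f=f_{(0,\sigma)}$, by dominated convergence. The mean value theorem gives
$$0\leq D(g_\delta,h_\delta)=\delta(t-t')\big(U_\sigma(t)-U_\sigma(t')\big)+o(\delta).$$
Thus $U_\sigma$ is non-decreasing, and $W_\sigma\geq0$.

Let $\mathcal H$ be the span of the $m$ functions $s\mapsto e^{-s}U_j'(e^{-s})$ on $\mathbb R$. For $\tau=\log(\sigma\sqrt{2\pi})$, put $v_\tau(s)=W_\sigma(e^{-s})/\beta_\sigma$. This is a non-negative member of $\mathcal H$, and (\ref{IF}) reads $\psi(z)=zv_\tau(z^2/2+\tau)$. By equivariance there is a $C^1$ function $v$ on $[0,\infty)$ with $\psi(z)=zv(z^2/2)$ and
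\begin{align}\label{shift}
v_\tau(s)=v(s-\tau)\qquad\text{for all }\tau\in\mathbb R,\ s\geq\tau .
\end{align}
Hence the translates $v(\cdot+t)$, $t\geq0$, span a space $\mathcal E$ of functions on $[0,\infty)$ of dimension $d\leq m$. We use a classical argument for such spaces; cf.\ \cite{AK}. Difference quotients of members of $\mathcal E$ lie in $\mathcal E$, and a finite-dimensional space is closed under pointwise limits. So differentiation maps $\mathcal E$ into itself. By the Cayley--Hamilton theorem and a dimension count, $\mathcal E$ is the solution space of a real constant coefficient equation of order $d$. If $\psi$ is bounded, all members of $\mathcal E$ are bounded on $[0,\infty)$, so no characteristic root has positive real part.

Extend the members of $\mathcal E$ to solutions on $\mathbb R$. Then every translation maps $\mathcal E$ onto itself. For each $\tau$, therefore, $\mathcal E$ is spanned by the functions $v(\cdot-\tau')$ with $\tau'\leq\tau$. By (\ref{shift}), each member of $\mathcal E$ agrees on $[\tau,\infty)$ with a member of $\mathcal H$.

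Since $\mathcal H$ is finite-dimensional, there is a $\tau_0$ such that its members are determined by their values on $[\tau_0,\infty)$. For $\tau\leq\tau_0$, the function $v(\cdot-\tau_0)$ agrees on $[\tau,\infty)$ with a member of $\mathcal H$, and by (\ref{shift}) that member must be $v_{\tau_0}$. Letting $\tau\to-\infty$ gives $v(\cdot-\tau_0)=v_{\tau_0}\geq0$ on $\mathbb R$.
\end{proof}

\subsection{Logarithmic Divergences with a Prescribed Weight}
We now prove a converse for strictly positive weights with distinct negative characteristic roots. Such a weight belongs to a convex function that is a combination of powers with coefficients of either sign. We take logarithms of the segments belonging to each power and add a quadratic correction. The resulting signed combination is non-negative on a certain region, and outside that region we pass smoothly to a positive combination.

\begin{proposition}\label{construction}
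Let $0<\alpha_1<\cdots<\alpha_m$, and let $w(t)=\sum_{j}w_jt^{\alpha_j}$ have non-zero real coefficients and be strictly positive on $(0,\infty)$.
\begin{enumerate}
\item[(a)] There is a regular, equivariant, affine invariant divergence on $\mathcal L$, with cross terms $\int f^{\alpha_j}g$, $1\leq j\leq m$, for which $\psi(z)$ is proportional to $zw(e^{-z^2/2})$.
\item[(b)] With $m+1$ cross terms, there are regular, equivariant, affine invariant and projective divergences on $\mathcal L$ whose influence functions approximate this $\psi$ uniformly, as closely as desired.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $p_j=1+\alpha_j$, and let $\bm\alpha,\bm p,\bm 1\in\mathbb R^m$ have entries $\alpha_j,p_j,1$. For bounded integrable $f,g\geq0$ with $\int fg>0$, define
$$r_j=\log\int f^{\alpha_j}g-\log\int f^{p_j},\qquad \ell_j(g,f)=\log\int f^{p_j}+p_jr_j-\frac{\alpha_jp_j}{2}(r_j-r_1)^2 .$$
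Then $\ell_j(g,g)=\log\int g^{p_j}$, and
\begin{align}\label{Lj}
L_j:=\ell_j(g,g)-\ell_j(g,f)=\alpha_j\tilde D_{\alpha_j}(g,f)+\frac{\alpha_jp_j}{2}(r_j-r_1)^2
\end{align}
is a sum of two non-negative terms. Write $\ell$ and $L$ for the corresponding vectors, and $|L|=\sum_jL_j$. For positive $\lambda,\lambda',\sigma$,
\begin{align}\label{action}
\ell\big(\lambda g(\cdot/\sigma),\lambda'f(\cdot/\sigma)\big)=\ell(g,f)+(\log\sigma)\bm 1+(\log\lambda)\bm p ,
\end{align}
so these substitutions leave $L$ unchanged. Let $\Pi$ be the orthogonal projection onto $\{\bm1,\bm p\}^\perp$, and put
$$\ell^0_j=-\tfrac12\log p_j,\qquad k_j=w_j/(\alpha_jp_j^{3/2}).$$
The vector $\ell^0$ is $\ell(f,f)$ for the normal density $f(x)=e^{-\pi x^2}$.

\medskip\noindent\textit{A local inequality.} We claim that there are $\varepsilon,\eta>0$ such that
\begin{align}\label{local}
\|\Pi(\ell(g,g)-\ell^0)\|\leq\varepsilon\ \text{ and }\ |L|\leq\varepsilon\qquad\Longrightarrow\qquad\langle k,L\rangle\geq\eta|L| .
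\end{align}
Positivity of $w$ forces $w_1,w_m>0$, so $w(t)/\sum_jt^{\alpha_j}$ is bounded away from zero. Hence for some $\eta>0$ the function $B(t)=\sum_j(k_j-2\eta)\sqrt{p_j}\,t^{p_j}$ is convex, because
$$tB''(t)=w(t)-2\eta\sum_j\alpha_jp_j^{3/2}t^{\alpha_j}\geq0 .$$
Assume the two hypotheses of (\ref{local}). By choosing $\lambda,\sigma$ and then $\lambda'$ in (\ref{action}), we may suppose that $\|\ell(g,g)-\ell^0\|\leq\varepsilon$ and $r_1=0$. Let $D_j$ be the expression (\ref{breg}) for the function $t^{p_j}$, and let $\Lambda_j=\alpha_j\tilde D_{\alpha_j}(g,f)$. Since $\int f^{p_j}/\int g^{p_j}=e^{-\Lambda_j-p_jr_j}$, we have
$$\frac{D_j}{\int g^{p_j}}=1-e^{-\Lambda_j}\big(p_je^{-\alpha_jr_j}-\alpha_je^{-p_jr_j}\big).$$
The bracket equals $1-\alpha_jp_jr_j^2/2+O(|r_j|^3)$, so by (\ref{Lj}) the right side is $L_j+O(L_j^{3/2})$. Also $\int g^{p_j}=p_j^{-1/2}e^{O(\varepsilon)}$. Thus $\sqrt{p_j}D_j=L_j(1+O(\sqrt\varepsilon))$, with constants independent of $f$ and $g$. It follows that
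$$0\leq D_B(g,f)=\sum_j(k_j-2\eta)\sqrt{p_j}\,D_j=\langle k,L\rangle-2\eta|L|+O(\sqrt\varepsilon)|L| ,$$
which proves (\ref{local}) for small $\varepsilon$.

\medskip\noindent\textit{The divergence.} From $E[Z^2e^{-\alpha Z^2/2}]=(1+\alpha)^{-3/2}$ we get
\begin{align}\label{sums}
\langle k,\bm\alpha\rangle=E\big[Z^2w(e^{-Z^2/2})\big]>0,\qquad \langle k,\bm1\rangle=E\Big[Z^2\int_{Z^2/2}^\infty w(e^{-s})\,ds\Big]>0 .
\end{align}
Choose $c\in(0,\infty)^m$ with $\langle k-c,\bm\alpha\rangle=0$, and put $c_*=\min(\eta,c_1,\ldots,c_m)$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ near the origin, and equal to $0$ outside the ball of radius $\varepsilon/2$. Take $\delta>0$ with $\delta\leq c_*\varepsilon/8$ and $\delta\sup\|\nabla\chi\|\leq c_*/2$. Define
\begin{align}\label{newdiv}
\Phi(x)&=\langle c,x\rangle+\delta\,\chi\big(\Pi(x-\ell^0)\big)\tanh\frac{\langle k-c,x-\ell^0\rangle}{\delta},\nonumber\\
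D(g,f)&=\Phi(\ell(g,g))-\Phi(\ell(g,f)),
\end{align}
with $D(g,f)=\infty$ if $\int fg=0$. This has the form (\ref{form}), with $U_j(t)=V_j(t)=t^{\alpha_j}$ and with $T$ smooth on the positive orthant.

We show that $D\geq c_*|L|/2$ by considering three cases. If $|L|\geq\varepsilon/2$, then $D\geq c_*|L|-2\delta\geq c_*|L|/2$. If $|L|<\varepsilon/2$ and $\|\Pi(\ell(g,g)-\ell^0)\|>\varepsilon$, then the factor $\chi$ vanishes in both terms of (\ref{newdiv}), and $D=\langle c,L\rangle$. In the remaining case (\ref{local}) applies. At every point,
$$\nabla\Phi=(1-\vartheta)c+\vartheta k+\xi\qquad\text{for some }\vartheta\in[0,1]\text{ and }\|\xi\|\leq c_*/2 ,$$
so the mean value theorem gives $D\geq c_*|L|-c_*|L|/2$.

In particular $D\geq\frac12c_*\alpha_1\tilde D_{\alpha_1}$. Since $D(g,g)=0$, it is a divergence on $\mathcal L$. The Hessian of $\tilde D_{\alpha_1}(f_{\theta_0},f_\theta)$ at $\theta_0$ is $p_1$ times the covariance matrix of the score under the density proportional to $f_{\theta_0}^{p_1}$. This is positive definite, so $D$ is regular.

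A change of location leaves $\ell$ unchanged. By (\ref{action}), a change of scale moves it along $\bm\alpha=\bm p-\bm1$, and the second term of $\Phi$ is constant in that direction. Hence $D$ is affine invariant, and $\nabla\Phi(\ell(f,f))=\nabla\Phi(\ell^0)=k$ for every normal $f$. For $f=f_{(0,\sigma)}$ we have $\int f^{p_j}=p_j^{-1/2}f(0)^{\alpha_j}$, and so
$$-T_j=\frac{k_jp_j}{\int f^{p_j}}=\frac{w_j}{\alpha_jf(0)^{\alpha_j}},\qquad W_\sigma(t)=w\big(t/f(0)\big).$$
Equation (\ref{IF}) now proves (a).

\medskip\noindent\textit{Projectivity.} If also $\langle k-c,\bm1\rangle=0$, the second term of $\Phi$ is constant along $\bm p$, and $D$ is projective by (\ref{action}). Let $\bar\alpha=\langle k,\bm\alpha\rangle/\langle k,\bm1\rangle$. By (\ref{sums}), a positive $c$ satisfying both constraints exists whenever $\alpha_1<\bar\alpha<\alpha_m$. Otherwise, add to $w$ a term $w_0t^{\alpha_0}$ with $w_0>0$, where $\alpha_0=\bar\alpha/2$ if $\bar\alpha\leq\alpha_1$, and $\alpha_0=2\bar\alpha$ if not. The new ratio lies strictly between $\alpha_0$ and $\bar\alpha$, and hence strictly between the new extreme exponents. So the construction for the new weight can be made projective. Its influence function tends uniformly to $\psi$ as $w_0\to0$, which proves (b).
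\end{proof}

\subsection{The Best Attainable Efficiency}
We can now prove our main result. For odd $m$, the lower bound uses a recurrence estimate of the kind underlying Tur\'an's first main theorem \cite{Tu}. For even $m$, the sign condition of Proposition~\ref{necessary} removes one order, through the argument of Pringsheim's theorem on power series with non-negative coefficients. The upper bound uses the maximally flat polynomials of filter design \cite{He}.

\begin{proposition}\label{main}
Let $m\geq1$, and let $n$ be the largest odd integer not exceeding $m$.
\begin{enumerate}
\item[(a)] For every $\gamma>0$, we have $\Delta_m(\gamma)\geq\frac1{30}\,(9+18\gamma^2/n)^{-2n}$.
\item[(b)] If $\gamma^2\geq32n$, then
$$\frac1{30}\Big(\frac{n}{19\gamma^2}\Big)^{2n}\leq\Delta_m(\gamma)\leq\Big(\frac{32n}{\gamma^2}\Big)^{2n}.$$
The upper bound is met by an affine invariant divergence on $\mathcal L$ with $n$ cross terms, and by an affine invariant and projective one with $n+1$ cross terms.
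\item[(c)] For every $\gamma>\sqrt{\pi/2}$, we have $\Delta_m(\gamma)\downarrow\Delta_H(\gamma)$ as $m\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $D$ be as in the definition of $\Delta_m(\gamma)$. Take $v$ from Proposition~\ref{necessary}, with characteristic roots $\lambda_1,\ldots,\lambda_d$ listed with multiplicity, where $d\leq m$. The polynomial $P(\zeta)=\prod_i(\zeta-e^{\lambda_i})$ is real, and its roots lie in the closed unit disc. Fix $u\in[1,2]$, and put
$$x_i=v(u+i)\geq0,\qquad y_i=x_i-1\qquad(i\in\mathbb Z).$$
With $J$ the shift operator, $(Jx)_i=x_{i+1}$, we have $P(J)x=0$. We claim that there is a monic polynomial $Q$ of degree $n$, with roots in the closed unit disc, such that
\begin{align}\label{claim}
|(Q(J)y)_i|\leq|(Q(J)y)_0|\qquad\text{for all }i\geq0 .
\end{align}

Suppose first that $x$ is annihilated by a monic divisor of $P$, possibly complex, of degree at most $n$. Multiply this divisor by a power of $\zeta$ to get $Q$. Then $Q(J)y$ is the constant sequence $-Q(1)$, and (\ref{claim}) holds.

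Otherwise $d=m=n+1$ is even, and no proper divisor of $P$ annihilates $x$. Let $\rho\in(0,1]$ be the least modulus of a root of $P$. Because $d$ is even, $P(0)=\exp(\sum_i\lambda_i)>0$, and so $P>0$ on $[0,\rho)$. For $|\zeta|<\rho$ the series $\tilde x=\sum_{i\geq1}\zeta^{i-1}J^{-i}x$ converges entrywise, and it satisfies $(J-\zeta)\tilde x=x$ and $P(J)\tilde x=0$. Writing $Q_\zeta(\xi)=(P(\xi)-P(\zeta))/(\xi-\zeta)$, we obtain $Q_\zeta(J)x=-P(\zeta)\tilde x$. The entry with index $0$ gives
\begin{align}\label{resolvent}
R(\zeta):=(Q_\zeta(J)x)_0=-P(\zeta)X(\zeta),\qquad\text{where }X(\zeta)=\sum_{i\geq1}x_{-i}\zeta^{i-1}.
\end{align}
The function $R$ is a polynomial. If $\zeta_0$ is a root of $P$, then $J-\zeta_0$ annihilates $Q_{\zeta_0}(J)x$, so
$$(Q_{\zeta_0}(J)x)_i=R(\zeta_0)\zeta_0^i .$$
As $Q_{\zeta_0}$ is a proper divisor of $P$, this shows that $R(\zeta_0)\neq0$. Choose $\zeta_0$ with $|\zeta_0|=\rho$. The coefficients of $X$ are non-negative, so $X(t\rho)\geq|X(t\zeta_0)|\to\infty$ as $t\uparrow1$. By (\ref{resolvent}), $\rho$ is itself a root of $P$. Moreover $P$ and $X$ are non-negative on $[0,\rho)$, so $R(\rho)\leq0$. Take $Q=Q_\rho$. It is real and monic with no root exceeding $1$, so $Q(1)\geq0$. Therefore
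$$|(Q(J)y)_i|=|R(\rho)\rho^i-Q(1)|=|R(\rho)|\rho^i+Q(1)$$
is non-increasing in $i$, which proves (\ref{claim}).

Now write $Q(\zeta)=\prod_{j=1}^n(\zeta-\zeta_j)$, and set $y^{(0)}=y$ and $y^{(j)}=(J-\zeta_j)y^{(j-1)}$. Since $|\zeta_j|\leq1$, for all $N\geq0$ we have
$$|y^{(j-1)}_N|\leq|y^{(j-1)}_0|+\sum_{i=0}^{N-1}|y^{(j)}_i|,\qquad |y^{(j)}_0|\leq2^j\max_{0\leq i\leq n}|y_i| .$$
Start from (\ref{claim}) and apply the first inequality for $j=n,\ldots,1$, using $\sum_{i<N}\binom il=\binom N{l+1}$. This gives
\begin{align}\label{growth}
|y_N|\leq\sum_{j=0}^n\binom Nj|y^{(j)}_0|\leq2^n\binom{N+n}{n}\Big(\sum_{i=0}^ny_i^2\Big)^{1/2}.
\end{align}
Take $N=\lfloor2\gamma^2\rfloor$. The bound $|\psi|\leq\gamma$ gives $v(s)\leq\gamma/\sqrt{2s}$ for $s>0$. Since $u+N>2\gamma^2$, it follows that $y_N\leq-1/2$. Squaring (\ref{growth}) and integrating over $u\in[1,2]$, we get
$$\frac14\leq4^n\binom{N+n}{n}^2\int_1^{n+2}(v(s)-1)^2\,ds .$$
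On the other hand,
$$\Delta(D)=\frac2{\sqrt\pi}\int_0^\infty(v(s)-1)^2s^{1/2}e^{-s}\,ds\geq e^{-n-2}\int_1^{n+2}(v(s)-1)^2\,ds .$$
Part (a) follows, because $\binom{N+n}{n}\leq e^n(1+2\gamma^2/n)^n$, $4e^3<81$ and $4e^2<30$.

\medskip\noindent(b) The lower bound follows from (a), as $9\leq\gamma^2/n$. For the upper bound, let $b=4/\gamma^2$, so that $8bn\leq1$, and define
$$w(t)=\frac{(2n-1)!}{((n-1)!)^2}\int_0^{t^b}y^{n-1}(1-y)^{n-1}\,dy .$$
This is a combination of the $n$ powers $t^{nb},\ldots,t^{(2n-1)b}$ with non-zero coefficients. Since $n$ is odd, the integrand is non-negative for $y>1$ as well. So $w>0$ on $(0,\infty)$, and Proposition~\ref{construction}(a) supplies a divergence $D$ with $n$ cross terms.

For $s\geq0$, the function $v(s)=w(e^{-s})$ is the survival function of $-b^{-1}\log Y$, where $Y$ has the Beta$(n,n)$ distribution. That variable has mean $b^{-1}\sum_{j=n}^{2n-1}1/j\leq1/b$. By Markov's inequality $sv(s)^2\leq sv(s)\leq1/b$, so $|zv(z^2/2)|\leq\sqrt{2/b}=\gamma/\sqrt2$. Bounding $y^{n-1}$ by $1$ on $[e^{-bs},1]$ gives
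$$0\leq1-v(s)\leq\binom{2n-1}{n}(1-e^{-bs})^n\leq\tfrac14(4bs)^n .$$
Also $EZ^{4n+2}=3\cdot5\cdots(4n+1)\leq(4n)^{2n}$, by the arithmetic--geometric mean inequality. Hence, with $v$ evaluated at $Z^2/2$,
$$E(Zv-Z)^2\leq\tfrac1{16}(8bn)^{2n}\leq\tfrac1{16}.$$
By the Cauchy--Schwarz inequality, $\beta=E[Z^2v]\geq3/4$. Now $\psi(z)=zv(z^2/2)/\beta$, and $\beta Z$ is the orthogonal projection of $Zv$ on $Z$. Therefore
$$\gamma(D)\leq\frac{4\gamma}{3\sqrt2}<\gamma,\qquad \Delta(D)=\frac{E(Zv-\beta Z)^2}{\beta^2}\leq\frac{E(Zv-Z)^2}{\beta^2}\leq\frac19\Big(\frac{32n}{\gamma^2}\Big)^{2n}.$$
Both required bounds hold strictly, so they survive the perturbation in Proposition~\ref{construction}(b).

\medskip\noindent(c) By definition, $\Delta_m(\gamma)$ is non-increasing in $m$ and is at least $\Delta_H(\gamma)$. Take $h$ slightly below its value in (\ref{huber}). Then $\sup|\psi^{(h)}|<\gamma$, and the excess variance of $\psi^{(h)}$ is as close to $\Delta_H(\gamma)$ as we please. Write $\psi^{(h)}(z)=z\omega(e^{-z^2/2})$, where $\omega$ is continuous and positive on $(0,1]$ and $\omega(t)/t\to\infty$ as $t\downarrow0$.

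Replace $\omega$ by $\omega_M(t)=\min(\omega(t),Mt)$, and renormalize so that $E[Z\psi(Z)]=1$. For large $M$ both properties persist, by dominated convergence and the bound $\omega_M\leq\omega$. The function $\sqrt{\omega_M(t)/t}$ extends continuously to $[0,1]$, so it is a uniform limit there of real polynomials $A_i$. The polynomials $w^{(i)}(t)=t(A_i(t)^2+1/i)$ are positive on $(0,\infty)$. Since $ze^{-z^2/2}$ is bounded, $zw^{(i)}(e^{-z^2/2})$ tends uniformly to $z\omega_M(e^{-z^2/2})$. Applying Proposition~\ref{construction}(a) to $w^{(i)}$ for large $i$ completes the proof.
\end{proof}

Two consequences are worth recording. First, $x\log(9+18/x)\to0$ as $x\to0$, while $\log\Delta_H(\gamma)\sim-\gamma^2/2$. Taking $x=n/\gamma^2$ in (a) shows that coming within a fixed factor of Hampel's bound, as $\gamma\to\infty$, requires $m$ to be at least a constant multiple of $\gamma^2$.

Second, the negative coefficients in $w$ are essential. For a positive combination of any number of LDPDs, $v$ is convex. Then $-y_N\leq-y_0-N(y_1-y_0)$, which yields (\ref{growth}) with $n=1$ for the value of $N$ used above. Such combinations therefore obey the lower bound for a single cross term, of order $\gamma^{-4}$.

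\section{Conclusions}\label{sec3}
For regular equivariant divergences with $m$ cross terms, the least excess variance for a normal mean has order $\gamma^{-4m}$ when $m$ is odd and $\gamma^{-4(m-1)}$ when $m$ is even. In this sense the limit found in \cite{R21} extends to every smooth transform with one or two cross terms, and it ends at three. With four cross terms, the improvement is compatible with both the affine invariance and the projectivity of the LDPD. We have not determined whether the extra term used for projectivity is necessary when $n\geq3$. The divergences (\ref{newdiv}) are valid for all bounded densities, but they are tuned to the normal shape, and our comparison concerns influence functions at that model rather than finite-sample behaviour.

\end{document}
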